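# Minimax estimation of the Hurst index from the cycle sums of a seasonal fractional autoregressive process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Shang estimate the Hurst index $H$ of a seasonal fractional autoregressive process from its sums over $n$ cycles, and ask what can be done when the period $T$ is large. We determine the best accuracy that these sums allow in the first-order model. Suppose that the coefficients stay away from $\pm1$, that $H$ lies in a compact subinterval of $(0,1)$ avoiding $1/2$, and that $T$ lies between a specified power of $\log n$ and a power of $n$, with $T^{1-2H}\le n^{1/2-\eta}$ for some $\eta>0$. Then the minimax rate is $n^{-1/2}\log n$ for $H>1/2$ and $n^{-1/2}T^{1-2H}(\log n)^{3-4H}$ for $H<1/2$. On an interval $[d_1,d_2]\subset(0,1/2)$, with $T=\lfloor n^\tau\rfloor$, uniformly consistent estimation is possible for $\tau<1/(2-4d_1)$ and impossible for $\tau>1/(2-4d_1)$. We also show that, for fixed $T$, the log-periodogram estimator based on cycle sums is inconsistent whenever $H<1/2$ and the coefficients are not all equal.

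**Keywords:** seasonal autoregression; fractional Gaussian noise; temporal aggregation; minimax lower bound.

## 1. INTRODUCTION

River flows and economic indicators often combine long-range dependence with a seasonal pattern, and they are often studied through yearly totals. Cai and Shang (2025) proposed the seasonal fractional autoregressive (SFAR) process for such data. Its first-order version is

$$X_{kT+u}=\phi_uX_{(k-1)T+u}+\epsilon^H_{kT+u},\qquad u=1,\dots,T,\tag{1}$$

where $T$ is the period and $\epsilon^H$ is fractional Gaussian noise (fGn). Since $X$ is in general not stationary, they work with the stationary cycle sums

$$Y_k=\sum_{u=1}^TX_{kT+u}.$$

They apply the estimator of Geweke and Porter-Hudak (1983) (GPH) to $Y$. Following Ben Hariz et al. (2024), they refine it by one scoring step on the likelihood of $Y$, and they state a $\sqrt n$ rate for fixed $T$. Their conclusion asks for other methods when $T$ is large, possibly larger than $n$.

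In this paper we find how far any method based on $Y_1,\dots,Y_n$ can go. For $H\ne1/2$, and for the periods specified in Corollary 3.2, the optimal rate is

$$\psi_{n,T}(H)=\begin{cases}n^{-1/2}\log n,&H>1/2,\\ n^{-1/2}\,T^{1-2H}(\log n)^{3-4H},&H<1/2.\end{cases}$$

Two effects produce this rate. First, unequal coefficients fold the noise at the seasonal frequencies onto frequency zero. For $H<1/2$ the folded noise can have size $T$, while the fractional component has size $T^{2H}$. Second, a small change of the coefficients can imitate a change of $H$ very closely.

Aggregation of seasonal models has a long history. Vecchia et al. (1983) found a loss of efficiency when low-order periodic ARMA models are fitted to annual totals. Chan and Tsai (2012) developed Whittle estimation for aggregates of seasonal long-memory processes with constant coefficients. Hassler (2011) discusses how aggregation and aliasing affect the memory parameter.

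Optimal rates for the memory parameter are known over nonparametric classes; see Giraitis et al. (1997) and Soulier (2009). For a fractional spectrum with an analytic short-memory factor, Iouditsky et al. (2001) obtained the rate $(\log n/n)^{1/2}$. For long memory observed with additive noise, Sun and Phillips (2003) corrected the log-periodogram regression. Frederiksen et al. (2012) then reached rates arbitrarily close to $n^{-1/2}$ by fitting one polynomial to the signal and another to the noise. Our estimator takes up their idea, with degrees of order $\log n$.

Those lower bounds perturb the spectral density freely, so they do not apply to (1). Here the noise variance is known, and only $H$ and the $T$ coefficients may move. Our main work is to construct a seasonal profile whose perturbations have the required shape. The approximation tool is the classical contour integral for Müntz polynomials (Borwein et al., 1994).

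Section 2 states the lower bounds, and Section 3 gives an estimator that attains them. Section 4 discusses what remains open. The proofs are in Section 5, and three auxiliary lemmas are in Section 6.

## 2. Lower bounds for SFAR(1) models

### 2.1. Problem statements and assumptions

The noise has covariance $\rho(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$, and $X_{kT+u}=\sum_{j\ge0}\phi_u^j\epsilon^H_{(k-j)T+u}$. We write $P_{H,\phi}$ for the law of $(Y_1,\dots,Y_n)$. An *estimator* is a measurable function of this vector. Throughout we assume the following.

$A_0$: $\phi=(\phi_1,\dots,\phi_T)\in[-r,r]^T$ for a fixed $r\in(0,1)$.

$A_1$: $H\in(0,1)$ and $H\ne1/2$.

**Notation.** Put $\beta=1-2H$, $\beta_+=\max(\beta,0)$, $\beta_-=\min(\beta,0)$ and

$$V=\max(T,T^{2H}),\qquad w(\lambda)=|\lambda|^{\beta_-},\qquad \|f\|_w^2=\int_{-\pi}^{\pi}(f/w)^2\,d\lambda .$$

Thus $\psi_{n,T}(H)=n^{-1/2}VT^{-2H}(\log n)^{1+2\beta_+}$. Let $z=e^{-i\lambda}$ and $[f]_k=\frac1{2\pi}\int_{-\pi}^\pi fe^{ik\lambda}d\lambda$. The spectral density $g$ of $Y$ is normalized so that $[g]_k=\gamma(k)=\operatorname{Cov}(Y_k,Y_0)$. Total variation distance is denoted by TV.

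The positive constants $c,C$ may change from line to line. They never depend on $n$, $T$ or $\phi$, and they are locally uniform in $H\neq1/2$. We fix $\ell=\ell(r)\in(0,1/24]$ so small that $re^{8\ell}\le(1+r)/2$ and

$$\operatorname{Re}\frac{e^{ix\xi}}{1-\alpha e^{-i\xi}}\ge\frac14\qquad(\xi\in\mathbb C,\ |\xi|\le8\ell,\ 0\le x\le1,\ -r\le\alpha\le r).\tag{2}$$

### 2.2. The spectral density and the GPH estimator

**Proposition 2.1.** *Let $c_H=\Gamma(2H+1)\sin\pi H$ and*

$$Z(\xi)=\frac{2\sin(\xi/2T)}{\xi}\sum_{u=1}^T\frac{e^{iu\xi/T}}{1-\phi_ue^{-i\xi}}.$$

*Then*

$$g(\lambda)=c_HT^{2H}\sum_{k\in\mathbb Z}|\lambda+2\pi k|^\beta|Z(\lambda+2\pi k)|^2=T^{2H}|\lambda|^\beta a(\lambda)+b(\lambda),\tag{3}$$

*where $b$ collects the terms $k\ne0$. The functions $a,b$ are even and extend holomorphically to $|\lambda|\le8\ell$. On this disc and on $[-\pi,\pi]$ we have $|a|\le C$ and $|b|\le CV$. Moreover $a(0)\ge c$, and $b(0)>0$ unless all the $\phi_u$ are equal.*

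**Proposition 2.2.** *Fix $T\ge2$, $H<1/2$ and coefficients that are not all equal. If $m\to\infty$ and $m/n\to0$, the GPH estimator of $H$ computed from $Y$ at the first $m$ Fourier frequencies converges in probability to $1/2$.*

**Remark 1.** The formula in Proposition 2.3 of Cai and Shang describes a filtered noise before it is sampled once per cycle, so it lacks the aliasing in (3). Proposition 2.2 shows that the consistency stated in their Theorem 2.4 fails for $H<1/2$.

### 2.3. Lower bounds for all estimators

**Theorem 2.3.** *Fix $H\ne1/2$ and $\eta\in(0,1/4)$. There is $c_1>0$ such that the following holds for all large $n$ and all $T$ with*

$$(\log n)^{3+4/(1-H)}\le T\le n^{1/\eta}.$$

*Put $\delta=c_1\min\{\psi_{n,T}(H),n^{-\eta}\}$. There are $\phi,\phi'\in[-r,r]^T$ with $\|\phi-\phi'\|_\infty\le n^\eta\delta$ and*

$$\mathrm{TV}(P_{H,\phi},P_{H-\delta,\phi'})\le1/2 .$$

*Hence, under one of these two laws, any estimator of the Hurst index errs by at least $\delta/2$ with probability at least $1/4$.*

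**Remark 2.** The bound is local in $\phi$. For $H>1/2$, the rate $\sqrt n$ is out of reach even if every coefficient is known in advance to within $n^{-1/2+\eta}\log n$.

**Theorem 2.4.** *Fix $0<H'<H<1/2$. For every $T$ there are $\phi,\phi'\in\{0,r\}^T$ such that, for all $n$,*

$$\mathrm{TV}(P_{H,\phi},P_{H',\phi'})\le C\sqrt n\,T^{2H-1}.$$

## 3. Rate-optimal estimator for SFAR(1) models

Fix $\eta\in(0,1/4)$ and let $\mathcal B=\{\vartheta:\eta\le|\vartheta|\le1-\eta\}$. In view of Proposition 2.2, we build the initial estimator of $\beta$ from covariances:

$$\hat\gamma(k)=\frac1{n-k}\sum_{i=1}^{n-k}Y_iY_{i+k},\qquad \hat\beta=\log_2\left|\frac{\hat\gamma(k_n)}{\hat\gamma(2k_n)}\right|-1,\qquad k_n=\lceil n^{\eta/8}\rceil .$$

By (3), the expansion of $g$ at zero contains the powers $\lambda^{2j}$ and $\lambda^{\beta+2j}$. We refine $\hat\beta$ with a weight that annihilates the first terms of both families. For an integer $D\ge2$ and $\sigma=\vartheta_--1/2$, define

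$$B_\vartheta(s)=\prod_\mu\frac{\mu-s}{\mu+s-2\sigma},\qquad \mu\in\{2j,\ \vartheta+2j:1\le j\le D\}.\tag{4}$$

Take $D=\lceil\log n\rceil$, let $I_n(\lambda)=n^{-1}|\sum_{k=1}^nY_ke^{ik\lambda}|^2$, and set

$$\Pi_\vartheta(s)=\frac{s(s-\vartheta)}{(s+4)^6}B_\vartheta(s),\qquad \omega_\vartheta(x)=\frac1{2\pi}\int_{\mathbb R}\Pi_\vartheta(iy)\,x^{-1-iy}dy,\qquad S(\vartheta)=\int_0^1\omega_\vartheta(x)I_n(\ell x)\,dx .$$

Let $\tilde\beta$ be the smallest minimizer of $|S|$ on $\{\vartheta\in\mathcal B:|\vartheta-\hat\beta|\le n^{-\eta/8}\}$, with $\tilde\beta=0$ if this set is empty. Our estimator is $\tilde H=(1-\tilde\beta)/2$. It uses neither $T$ nor the scale of the noise.

**Theorem 3.1.** *For all large $n$, and all $(T,H,\phi)$ with $\phi\in[-r,r]^T$, $1-2H\in\mathcal B$ and $T^{1-2H}\le n^{1/2-\eta}$,*

$$\mathbb E_{H,\phi}(\tilde H-H)^2\le C\psi_{n,T}(H)^2,$$

*where $C$ depends only on $r$ and $\eta$.*

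**Corollary 3.2.** *Let $d_1<d_2$, with $[d_1,d_2]$ contained in $(0,1/2)$ or in $(1/2,1)$.*

*(i) If $(\log n)^{3+4/(1-d_2)}\le T\le n^{1/\eta}$ and $T^{1-2d_1}\le n^{1/2-\eta}$ for a fixed $\eta>0$, then for large $n$*

$$c\le\inf_{\hat H}\ \sup_{H\in[d_1,d_2],\ \phi\in[-r,r]^T}\frac{\mathbb E_{H,\phi}(\hat H-H)^2}{\psi_{n,T}(H)^2}\le C .$$

*(ii) Let $d_2<1/2$ and $T=\lfloor n^\tau\rfloor$ with $\tau>0$. An estimator that is uniformly consistent on this parameter set exists if $\tau<1/(2-4d_1)$. None exists if $\tau>1/(2-4d_1)$.*

## 4. Conclusions and perspectives

For the periods covered by Corollary 3.2(i), no refinement based on cycle sums keeps the $\sqrt n$ rate uniformly. Under long memory the loss is a factor of order $\log n$. Under antipersistence it is polynomial in $T$. For example, with $T=n$, uniform consistency on $[d_1,d_2]\subset(0,1/2)$ is possible if $d_1>1/4$ and impossible if $d_1<1/4$.

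These bounds do not restrict procedures that use the individual seasons. We have not determined the optimal constants or the rate as $H\to1/2$. For periods shorter than those in Theorem 2.3 we prove only the upper bound.

## 5. Proofs of the main results

Put $R_u=(1-\phi_uz)^{-1}$, and let $F_d$ be the function with Fourier series $\sum_{k\ne0}\rho(kT+d)z^k$. Separating noise covariances within a cycle from those between cycles gives

$$g=g^0+g^1,\qquad g^0=\sum_{u,v=1}^T\rho(u-v)R_u\bar R_v,\qquad g^1=\sum_{u,v=1}^TF_{u-v}R_u\bar R_v .$$

We also use $\kappa=H(2H-1)/\Gamma(2-2H)\neq0$, the function $s_T(t)=2\sinh(t/2T)/t$, and the identity

$$\sum_{v=1}^T\rho(u-v)=\tfrac12\left[u^{2H}-(u-1)^{2H}+(T-u+1)^{2H}-(T-u)^{2H}\right].\tag{5}$$

The lemmas of Section 6 rely only on the definitions.

### 5.1. Proof of Proposition 2.1

The spectral representation of fGn is $\rho(j)=\frac{c_H}{2\pi}\int_{\mathbb R}e^{ijx}\,4\sin^2(x/2)|x|^{-1-2H}dx$. Inserting the moving average form of $Y$ and putting $x=\xi/T$ gives

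$$\gamma(k)=\frac{c_HT^{2H}}{2\pi}\int_{\mathbb R}e^{ik\xi}|\xi|^\beta|Z(\xi)|^2d\xi .$$

Periodization yields (3) with $a(\lambda)=c_HZ(\lambda)Z(-\lambda)$. The claims on $a$ follow from the choice of $\ell$.

Let $Z_0$ be the sum over $u$ in the definition of $Z$. The $k$th term of $b$ extends holomorphically as $Z_0(\lambda+2\pi k)Z_0(-\lambda-2\pi k)$ times a factor of modulus at most

$$CT^{2H}|k|^{-1-2H}\min(1,k^2/T^2)\le CVT^{-2}j^{-1-2H}\qquad\text{for }(j-1)T<|k|\le jT .$$

The sequences $k\mapsto Z_0(\pm(\lambda+2\pi k))$ are discrete Fourier transforms of bounded vectors. Their squared moduli therefore sum to at most $CT^2$ over any $T$ consecutive values of $k$. Cauchy–Schwarz gives $|b|\le CV$.

Finally, $b(0)=0$ forces $Z_0(2\pi k)=0$ for $1\le k<T$. This means that $(1-\phi_u)^{-1}$ is constant in $u$. ∎

### 5.2. Proof of Proposition 2.2

By Lemma 6.1(d), $\gamma$ is summable. Hence $g$ is continuous, and $g(0)=b(0)>0$. Let $\lambda_j=2\pi j/n$ and $W_j=\sqrt{2/n}\sum_kY_k(\cos k\lambda_j,\sin k\lambda_j)$.

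For $1\le i<j\le m$, the covariance matrix of $(W_i,W_j)$ differs from $\operatorname{diag}(g(\lambda_i)I_2,g(\lambda_j)I_2)$ by $O(\sum_k\min(1,|k|/n)|\gamma(k)|)$. It thus tends to $g(0)I_4$ uniformly. Since the vectors are Gaussian, the variables $\log I_n(\lambda_j)$ have a common limiting mean, bounded variances and vanishing covariances, all uniformly in the indices.

The GPH estimator equals $\frac12+\sum_jp_j\log I_n(\lambda_j)$, where

$$p_j=-\frac{x_j-\bar x}{2\sum_i(x_i-\bar x)^2},\qquad x_j=\log(2\sin(\lambda_j/2)).$$

As $\sum_i(x_i-\bar x)^2\sim m$, we have $\sum p_j=0$, $\sum|p_j|\le C$ and $\sum p_j^2\to0$. The weighted sum therefore tends to zero in $L^2$. ∎

### 5.3. Proof of Theorem 2.3

We first approximate $\partial_Hg^1$ by two kinds of functions. We then build a profile at which both kinds can be produced by moving the coefficients.

For a nonempty set $U$ of seasons and a real polynomial $Q$, define

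$$f_Q=\frac{2T}{|U|}\operatorname{Re}\Big[Q(z)\sum_{u\in U}\sum_{v=1}^TF_{u-v}\bar R_v\Big].$$

**Lemma 5.1.** *There is an integer $C_2=C_2(H,r)$ with the following property. Let $D\ge2$ satisfy $\log(2T)\le e^D$ and $T/|U|\le e^D$. Then there are a real polynomial $Q$ with $Q(0)=0$ and a real even trigonometric polynomial $q$, both of degree at most $C_2D$ and with coefficients bounded by $e^{CD}$, such that*

$$\|\partial_Hg^1-f_Q-T^{2H}q\|_w\le CT^{2H}D^{-1-2\beta_+}.$$

*Proof.* Let $y=|\sin(\lambda/2)|$, and let $E=E(y)$ be the function of Lemma 6.2. Use its integral bound for $|\lambda|\le\pi/2$ and its pointwise bound elsewhere. This gives $\|E\|_w\le CD^{-1-2\beta_+}$.

For $s>-1$ and integers $k>\max(s/2,0)$, the classical formula for fractional differences and the beta integral give

$$[y^s]_k=\frac{2^{-s}(-1)^k\Gamma(1+s)}{\Gamma(1+\frac s2+k)\Gamma(1+\frac s2-k)}=-\frac{\sin(\pi s/2)}{\pi}\int_0^\infty e^{-kt}\sinh^s(t/2)\,dt .$$

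Apply this at $s=\beta+2j$, and differentiate it at $s=\beta$. With $\theta=-\sin(\pi\beta/2)/\pi\ne0$, we obtain for $k\ge D+2$

$$[E]_k=\int_0^\ell e^{-kt}t^\beta\Big[\theta\Big(\frac{\sinh(t/2)}t\Big)^\beta\log t+p_1(t)\Big]dt+O(e^{CD-\ell k}).$$

Here $p_1$ is even and real on the real axis, and it is holomorphic and bounded by $e^{CD}$ on $|t|\le8\ell$. By Lemma 6.1(c),

$$T^{-2H}[\partial_Hg^1]_k=\int_0^\ell e^{-kt}t^\beta Z(it)Z(-it)\big[-2\kappa\log t+\partial_H\kappa+2\kappa\log T\big]dt+O(e^{D-\ell k}).$$

Put $c_0=-2^{1+\beta}\kappa Z(0)^2/\theta$ and $f=T^{-2H}\partial_Hg^1-c_0E$. The leading logarithms cancel, so

$$[f]_k=\int_0^\ell e^{-kt}t^\beta\big[p(t)+O(t^2|\log t|)\big]dt+O(e^{CD-\ell k}),$$

where $p$ has the same properties as $p_1$ and the bracket does not depend on $k$.

For $f_Q$, the function $\mathcal G$ of Lemma 6.1(c) is $Q(e^t)\chi(t)+Q(e^{-t})\chi(-t)$, where

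$$\chi(t)=Ts_T(t)\,Z(-it)\,|U|^{-1}\sum_{u\in U}e^{-ut/T}.$$

By (2), $c\le|\chi|\le C$ on $|t|\le8\ell$. In the variable $\zeta=e^t-1$, the function $e^{-t}p(t)/(2\kappa\chi(t))$ is therefore holomorphic and bounded by $e^{CD}$ on $|\zeta|\le6\ell$. Its Taylor polynomial of degree $C_1D$ has error at most $e^{-D}$ on $|\zeta|\le2\ell$, for a suitable integer $C_1$. This disc covers $|t|\le\ell$. Define $Q(e^t)$ as $e^t$ times that polynomial. Its coefficients are bounded by $e^{CD}$, and for $k\ge D+2$

$$[f-T^{-2H}f_Q]_k=\int_0^\ell e^{-kt}t^\beta\varrho(t)\,dt+O(e^{CD-\ell k}),\qquad|\varrho(t)|\le C(t^2|\log t|+e^{-D}).$$

Let $q$ be the Fourier partial sum of order $C_2D$ of $f-T^{-2H}f_Q$, with $C_2>C_1$ large. Its coefficients are at most $e^{CD}$ by Lemma 6.1(a). Summing the geometric series over $k>C_2D$, and using $|1-ze^{-t}|\ge c(t+|\lambda|)$, gives

$$|f-T^{-2H}f_Q-q|\le C\int_0^\ell\frac{e^{-Dt}t^\beta|\varrho(t)|}{t+|\lambda|}dt+Ce^{-D}\le CD^{-2-\beta}\log D+Ce^{-D}w(\lambda).$$

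Since $2+\beta>1+2\beta_+$, the lemma follows. ∎

**Step 1: the profile.** From now on $n$ is large. Put

$$K=\Big\lceil\Big(3+\frac3{\log(1/r)}\Big)\log n\Big\rceil,\qquad J=K+2,\qquad L=\lceil K^{4/(1-H)}\rceil,\qquad M=\Big\lfloor\frac T{400KJL}\Big\rfloor .$$

Then $r^K\le n^{-3}$, $M\ge1$ and $T/M\le K^C$. Let $(\nu,N)=(M,1)$ if $H>1/2$, and $(\nu,N)=(1,M)$ if $H<1/2$. Let $\alpha_j=r\cos\frac{(2j-1)\pi}{2J}$, $1\le j\le J$, be the Chebyshev nodes.

The *window* consists of the $4KJLM\le T/100$ seasons that follow season $\lceil T/2\rceil$. Cut it into $N$ consecutive copies. Cut each copy into $4KJ$ *sites*, and each site into $L$ *cells* of $\nu$ consecutive seasons. Define $\phi$ by the following rules, of which the first two apply in every copy.

* For $0\le i<2K$ and $1\le j\le J$, the first cell of site $2(iJ+j)$ has coefficient $\alpha_j$. Let $U_{ij}$ be the union of these cells over the copies.
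* For $1\le j\le J$, the first cell of site $2((K-1)J+j)+1$ has coefficient $\alpha_j$, and its second cell has coefficient $r/2$. Let $U'_j$ be the union of these first cells.
* The even seasons $u\le T/4$ have coefficient $r/2$.
* All other coefficients are zero.

We claim that

$$g\ge cVw .\tag{6}$$

For $H>1/2$, keep the term $k=0$ of (3) and note that on $[-\pi,\pi]$

$$|Z(\lambda)|\ge\frac2\pi-\frac1T\sum_u|R_u-1|\ge\frac2\pi-\frac18-o(1).$$

For $H<1/2$, we have $\rho(d)<0$ for $d\ne0$ and $\sum_d\rho(d)=0$. With $R_u=0$ outside $\{1,\dots,T\}$, this gives $g^0=\frac12\sum_{u,v\in\mathbb Z}|\rho(u-v)||R_u-R_v|^2$. The adjacent pairs in the first quarter contribute at least $cT$, while $|g^1|\le CT^{2H}=o(T)$ by Lemma 6.1(a). This proves (6).

**Step 2: two families of directions.** The sets $U_{ij}$ and $U'_j$ are translates of $U:=U_{K-1,J}$, and $|U|=M$. For fixed $j$, the shifts of the $2K$ sets $U_{ij}$ are equally spaced. The shifts of $U$ and $U_j'$ lie in the closed interval between the two central ones.

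Let $\pi_{ij}$ and $\pi'_{ij}$ be the Lagrange weights for interpolation from these $2K$ shifts to the shifts of $U$ and $U'_j$, respectively. Each family sums to one over $i$, and each weight has modulus at most $K!^2/(K!(K-1)!)=K$. Define vectors in $\mathbb R^T$ by

$$e_j^*=\sum_i\pi_{ij}\mathbf 1_{U_{ij}},\qquad e_j=\mathbf 1_{U'_j}-\sum_i\pi'_{ij}\mathbf 1_{U_{ij}} .$$

Both are supported on seasons with $\phi_u=\alpha_j$.

Let $\Psi$ be holomorphic on the disc $|x-T/2|\le T/8$. The window is at distance at least $T/10$ from its boundary. By Cauchy's estimate, each interpolation error is at most $C10^{-2K}\sup|\Psi|$. Therefore

$$\Big|\sum_ue_j(u)\Psi(u)\Big|+\Big|\sum_ue_j^*(u)\Psi(u)-\sum_{u\in U}\Psi(u)\Big|\le CMn^{-3}\sup|\Psi| .\tag{7}$$

Write $\nabla$ for the derivative in $\phi$ at this profile. Then

$$\nabla g^1[h]=2\operatorname{Re}\sum_u\frac{h_uz}{(1-\phi_uz)^2}\Psi_\lambda(u),\qquad\Psi_\lambda(x)=\sum_vF_{x-v}\bar R_v .\tag{8}$$

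By Lemma 6.1(b), $|\Psi_\lambda|\le CT^{2H-1}w$ on the disc. The $e_j$ have disjoint supports and equal one on $U'_j$, so (7) gives

$$|\nabla g^1[h]|\le n^{-2}T^{2H}w\,\|h\|_\infty\qquad\text{for }h\in\operatorname{span}(e_1,\dots,e_J).\tag{9}$$

**Step 3: control of $g^0$.** Let $\mathcal P$ be the space of real polynomials of degree at most $K$, with the supremum norm on $[-r,r]$. Define $\mathcal M(H,\phi)\in\mathcal P^*$ by

$$\mathcal M(H,\phi)(P)=\frac12\sum_{u,v}\rho(u-v)\frac{P(\phi_u)+P(\phi_v)}{1-\phi_u\phi_v}.$$

For every $k\ge0$, the right side with $P(x)=x^k$ equals $[g^0]_{\pm k}$.

**Lemma 5.2.** *There is a linear map $\mathcal R:\mathcal P^*\to\operatorname{span}(e_1,\dots,e_J)$ with $\nabla\mathcal M[\mathcal R\xi]=\xi$ and $\|\mathcal R\xi\|_\infty\le K^C\|\xi\|/V$.*

*Proof.* Let $\|P\|=1$ and

$$G(x,x')=\partial_x\frac{xx'(P(x)+P(x'))}{1-xx'}.$$

Then $G(x,0)=0$, and Markov's inequality gives $|P'|+|G|\le CK^2$. Differentiation yields

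$$\nabla\mathcal M[e_j](P)=\sum_ue_j(u)\sum_v\rho(u-v)\big[P'(\alpha_j)+G(\alpha_j,\phi_v)\big].$$

Consider first the term $P'$, summed by (5), and the terms $G$ with $v\le T/4$. As functions of $u$, they extend holomorphically to the disc and are $O(K^2T^{2H-1})$ there. By (7), their contribution is $O(N\nu^{2H}/n)$.

The remaining terms have $v$ in the window. By self-similarity, the sum of $\rho(u-v)$ over two cells that are $d$ cells apart is $\nu^{2H}\rho(d)$. There are three kinds of pairs.

* Pairs in the same cell cancel, because $\sum_i\pi'_{ij}=1$.
* Pairs in different cells of one site contribute $N\nu^{2H}\rho(1)G(\alpha_j,r/2)$.
* For a given first cell, the sum of $|\rho(d)|$ over the nonzero cells of other sites is at most $C\sum_{i\le4KJN}(iL)^{2H-2}\le CK^2L^{2H-2}\le CK^{-6}$. Here we used that either $N=1$ or the series converges. The cell weights of $e_j$ have total modulus at most $CNK^2$, so these pairs contribute $O(N\nu^{2H}K^{-2})$.

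Consequently

$$\nabla\mathcal M[e_j](P)=N\nu^{2H}\big[\rho(1)G(\alpha_j,r/2)+O(K^{-2})\big],\qquad\rho(1)=2^{2H-1}-1\ne0 .$$

The function $(1-rx/2)^2G(x,r/2)$ is a polynomial of degree less than $J$. Chebyshev interpolation gives $\sup_{|x|\le r}|G(x,r/2)|\le CK\max_j|G(\alpha_j,r/2)|$. Integrating $G(\cdot,r/2)$ from $0$ to $x$ and dividing by $x$, we obtain a bound of the same form for $|P(x)+P(r/2)|$. Taking $x=r/2$ bounds $|P(r/2)|$, and hence $\|P\|$. Therefore $\max_j|G(\alpha_j,r/2)|\ge c/K$, and

$$\max_j|\nabla\mathcal M[e_j](P)|\ge cN\nu^{2H}/K\ge VK^{-C}.$$

By duality, each $\xi\in\mathcal P^*$ equals $\sum_js_j\nabla\mathcal M[e_j]$ for some $s$ with $\|s\|_1\le K^C\|\xi\|/V$. The solution of least Euclidean norm is linear in $\xi$, and we let $\mathcal R\xi=\sum_js_je_j$ for that solution. ∎

**Step 4: realizing $Q$ and $q$.** Put $\Lambda=n^{\eta/8}$. Apply Lemma 5.1 to the set $U$ of Step 2 with $D=\lfloor c_2\log n\rfloor$, and write $D'=C_2D$. Here $c_2$ is small enough that $D'\le K$.

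If $\deg P<J$, Bernstein's inequality gives $|P(x)|\le e^{J|x|/r}\|P\|$ for complex $x$. Cauchy's estimate on $|x|=rD'/J$ then bounds the coefficients of $P$ of order at most $D'$ by $(eJ/rD')^{D'}\|P\|$. Since $c_2\log(1/c_2)\to0$ as $c_2\to0$, we can fix $c_2$ so that

$$e^{CD}(eJ/rD')^{D'}\le\Lambda^{1/2},\tag{10}$$

where $C$ is the constant of Lemma 5.1.

Define $\mathcal Q\in\mathcal P^*$ by $\mathcal Q(x^k)=[q]_k$ for $0\le k\le K$. By (10), $\|\mathcal Q\|\le\Lambda$.

Write $Q(z)=\sum_kQ_kz^k$, and let $t_1,\dots,t_J$ solve $\sum_jt_jk\alpha_j^{k-1}=Q_k$ for $1\le k\le J$. Then $t_j$ is the value of the functional $x^{k-1}\mapsto Q_k/k$ at the $j$th Lagrange polynomial of the Chebyshev nodes. That polynomial has norm at most $CK$, so $|t_j|\le K^C\Lambda^{1/2}$. Hence

$$h=\frac TM\sum_jt_je_j^*\quad\text{satisfies}\quad\|h\|_\infty\le\Lambda .$$

On the unit circle, $\sum_jt_jz(1-\alpha_jz)^{-2}=Q(z)+O(\Lambda r^K)$. Together with (7) and (8), this gives

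$$|\nabla g^1[h]-f_Q|\le n^{-1}T^{2H}w .\tag{11}$$

**Step 5: the second profile.** Take $c_1\le1$, so that $\delta\le\Lambda^{-8}$. On the ball $\|\xi\|\le\delta V\Lambda^2$ of $\mathcal P^*$, put $\phi_\xi=\phi+\delta h+\mathcal R\xi$ and

$$\mathcal F(\xi)=\xi-\mathcal M(H-\delta,\phi_\xi)+\mathcal M(H,\phi)+\delta T^{2H}\mathcal Q .$$

We have $\|\phi_\xi-\phi\|_\infty\le\delta\Lambda^3$. Since $r-|\alpha_j|\ge cK^{-2}$, the vector $\phi_\xi$ lies in $[-r,r]^T$.

By Markov's inequality and Lemma 6.1(a), the first two derivatives of $\mathcal M$ on $[H-\delta,H]\times[-r,r]^T$ are bounded by $K^CV$, for the supremum norm. Taylor's formula and Lemma 5.2 give

$$\|\mathcal F(\xi)\|\le K^CV(\delta\Lambda+\delta^2\Lambda^6)\le\delta V\Lambda^2 .$$

By Brouwer's theorem, $\mathcal F$ has a fixed point $\xi$. Let $\phi'=\phi_\xi$, and let $\Delta$ denote the increment from $(H,\phi)$ to $(H-\delta,\phi')$.

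The fixed point equation says that $[\Delta g^0]_k=\delta T^{2H}[q]_k$ for $|k|\le K$. The other coefficients are $O(Vr^{|k|})$, so

$$\Delta g^0=\delta T^{2H}q+O(V/n).$$

Taylor's formula, Lemma 6.1(a), (9) and (11) give

$$\Delta g^1=\delta(f_Q-\partial_Hg^1)+O\big(\delta\Lambda^{-2}T^{2H}w\log^2(10T/|\lambda|)\big).$$

Adding these and using Lemma 5.1, we get

$$\|\Delta g\|_w\le C\delta T^{2H}(\log n)^{-1-2\beta_+}+CV/n\le CV(c_1n^{-1/2}+n^{-1}),$$

where $C$ does not depend on $c_1$. The mean value theorem and Lemma 6.1(a) also give $|\Delta g|\le n^{-\eta/2}Vw\log(10/|\lambda|)$.

By (6), Lemma 6.3 applies. Use the last bound for $|\lambda|\le1/n$ and the previous one elsewhere. This gives

$$\mathrm{TV}(P_{H,\phi},P_{H-\delta,\phi'})^2\le Cc_1^2+Cn^{-\eta}\log^2n,$$

which is at most $1/4$ for small $c_1$ and large $n$. The two error probabilities of any test then sum to at least $1/2$, which proves the statement on estimators. ∎

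### 5.4. Proof of Theorem 2.4

For $H<1/2$, let $\varsigma_H=\sum_d\rho(2d)=-\sum_d\rho(2d+1)\in(0,1)$. Give the seasons $2,4,\dots,2N$ the coefficient $r$, where $2N\le T$, and give the others the coefficient zero.

The row sums (5) are positive and add up to $T^{2H}$. Also $\sum_{i,j\le N}\rho(2i-2j)=N\varsigma_H+O(T^{2H})$. Expanding $g^0$, and bounding $g^1$ by Lemma 6.1(a), we obtain

$$g=N\varsigma_H\frac{r^2}{|1-rz|^2}+O(T^{2H}).$$

Take $N=\lfloor\varsigma_{H'}T/2\rfloor$ for the index $H$, and $N=\lfloor\varsigma_HT/2\rfloor$ for $H'$. The two densities differ by $O(T^{2H})$ and are at least $cT$ for large $T$. Lemma 6.3 gives the claim. For bounded $T$ it holds after enlarging $C$. ∎

### 5.5. Proof of Theorem 3.1

The hypotheses give $V/\sqrt n\le T^{2H}n^{-\eta}$ and $\sum_{j\le n}j^{-2-2\beta}\le Cn^{1-2\eta}$. We use Gaussian hypercontractivity: a polynomial $W$ of degree two in Gaussian variables satisfies $\|W\|_{L^p}\le(p-1)\|W\|_{L^2}$ for $p\ge2$.

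**(1) The initial estimator.** For $k\le n/2$, Lemma 6.1(d) gives

$$\operatorname{Var}\hat\gamma(k)\le\frac Cn\sum_{|j|<n}\gamma(j)^2\le CT^{4H}n^{-2\eta}.$$

Here we used that $\sum_j j^{-2-2\beta}$ is bounded if $\beta>0$, and that $V=T^{2H}$ otherwise. So $\hat\gamma(k_n)$ and $\hat\gamma(2k_n)$ have relative $L^2$ errors $O(n^{-3\eta/4})$. Moreover $\gamma(k_n)/\gamma(2k_n)=2^{1+\beta}+O(n^{-\eta/4})$. By hypercontractivity, $|\hat\beta-\beta|\le n^{-\eta/8}$ with probability $1-O(1/n)$.

**(2) The weight.** The function $\Pi_\vartheta$ is $O(|s|^{-4})$ at infinity and has no poles in $\operatorname{Re}s>-3$. Moving the contour to the right shows that $\omega_\vartheta$ vanishes on $[1,\infty)$.

On $\operatorname{Re}s=-5/2$, each factor of (4) has modulus at most $1+C/\mu$ and has bounded derivatives in $\vartheta$. Moving the contour to this line shows that $\omega_\vartheta$ is $C^2$ in $x>0$, with

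$$|\partial_\vartheta^i\partial_x^j\omega_\vartheta(x)|\le D^Cx^{3/2-j}\qquad(0\le i,j\le2).\tag{12}$$

Mellin inversion gives $\int_0^1\omega_\vartheta(x)x^sdx=\Pi_\vartheta(s)$ for $s>-1$. Since $|B_\beta|=1$ on $\operatorname{Re}s=\sigma=\beta_--1/2$, Plancherel's theorem gives

$$\int_0^1\omega_\beta(x)^2x^{2\beta_-}dx\le C .\tag{13}$$

**(3) The population equation.** Let $\bar S$ be defined as $S$, with $g$ in place of $I_n$. Write $a(\ell x)=\sum a_jx^{2j}$ and $b(\ell x)=\sum b_jx^{2j}$. Proposition 2.1 gives $|a_j|\le C64^{-j}$ and $|b_j|\le CV64^{-j}$, and

$$\bar S(\vartheta)=\sum_{j\ge0}\big[T^{2H}\ell^\beta a_j\Pi_\vartheta(\beta+2j)+b_j\Pi_\vartheta(2j)\big].$$

By (12), the terms $j>D$ and their first two derivatives sum to $O(V/n)$. For $j\le D$, we have $\Pi_\vartheta(2j)=\Pi_\vartheta(\vartheta+2j)=0$ identically in $\vartheta$. It follows that

$$|\bar S(\beta)|\le CV/n,\qquad|\bar S''(\vartheta)|\le D^CT^{2H},\qquad\bar S'(\beta)=-T^{2H}\ell^\beta\sum_{j\le D}a_j\Pi_\beta'(\beta+2j)+O(V/n).$$

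By Lemma 6.2, $|\Pi'_\beta(\beta)|\ge cD^{-1-2\beta_+}$. Now let $s=\beta+2j$ with $1\le j\le D$. The factors of $B_\beta(s)$ with $\mu<s$ have modulus at most one. Those with $\mu>s$ are at most their values at $\beta+2$, hence at most $\exp(-(5+2\beta_+)/(\mu+C))$. Thus $|\Pi'_\beta(s)|\le C(j/D)^{5+2\beta_+}$. The term $j=0$ dominates, and

$$|\bar S'(\beta)|\ge cT^{2H}D^{-1-2\beta_+}.\tag{14}$$

**(4) Bias and variance.** Fix $i\le2$ and let $\Omega(\lambda)=\frac\pi\ell\,\partial_\vartheta^i\omega_\vartheta(|\lambda|/\ell)$. Write $\mathsf T(f)=([f]_{j-k})_{1\le j,k\le n}$. Then $S^{(i)}(\vartheta)=n^{-1}Y^{\top}\mathsf T(\Omega)Y$, and (12) gives $|[\Omega]_k|\le D^C(1+|k|)^{-2}$. By Lemma 6.1(d),

$$|\mathbb ES^{(i)}-\bar S^{(i)}|\le\sum_k\min(1,|k|/n)\,|[\Omega]_k\gamma(k)|\le D^CV/n .$$

The $(j,j')$ entry of $\mathsf T(\Omega g)-\mathsf T(\Omega)\mathsf T(g)$ is $\sum_{k\notin[1,n]}[\Omega]_{j-k}\gamma(k-j')$. The part $k\le0$ is at most $D^CVj^{-1}(j')^{-1-\beta}$ in modulus, and the part $k>n$ is symmetric. Hence, in the Hilbert–Schmidt norm,

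$$\operatorname{Var}S^{(i)}\le\frac2{n^2}\|\mathsf T(\Omega)\mathsf T(g)\|_{HS}^2\le\frac{CV^2}n\Big(\int\Omega^2w^2d\lambda+D^Cn^{-2\eta}\Big).$$

With (12) and (13), we conclude that

$$\mathbb ES(\beta)^2\le CV^2/n,\qquad\|S^{(i)}(\vartheta)-\bar S^{(i)}(\vartheta)\|_{L^2}\le D^CT^{2H}n^{-\eta}.\tag{15}$$

**(5) Conclusion.** Let $\mathcal I=\{\vartheta\in\mathcal B:|\vartheta-\beta|\le2n^{-\eta/8}\}$, which is an interval for large $n$. Then

$$\sup_{\mathcal I}|S'-\bar S'(\beta)|\le|S'(\beta)-\bar S'(\beta)|+\int_{\mathcal I}|S''| .$$

For every $p$, the right side has $L^p$ norm at most $C_pD^CT^{2H}n^{-\eta/8}$. By (14), it is less than $|\bar S'(\beta)|/2$ with probability $1-O(1/n)$.

On this event and that of part (1), $\tilde\beta\in\mathcal I$ and $|S(\tilde\beta)|\le|S(\beta)|$. Therefore $|\tilde\beta-\beta|\le4|S(\beta)|/|\bar S'(\beta)|$. Since $\tilde\beta$ is bounded, (14) and (15) give

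$$\mathbb E(\tilde\beta-\beta)^2\le Cn^{-1}V^2T^{-4H}D^{2+4\beta_+}+C/n\le C\psi_{n,T}(H)^2 .\qquad∎$$

### 5.6. Proof of Corollary 3.2

Decreasing $\eta$ only weakens the conditions on $T$. So the upper bound in (i) and the existence statement in (ii) follow from Theorem 3.1.

In (i), we have $\psi_{n,T}(d_2)\le n^{-\eta/2}$ for small $\eta$ and large $n$. Apply Theorem 2.3 at $H=d_2$, with $\eta/2$ in place of $\eta$. Since $\delta\log n\to0$, we have $\psi_{n,T}(d_2-\delta)/\psi_{n,T}(d_2)\to1$, and the lower bound follows.

If $\tau>1/(2-4d_1)$, choose $H\in(d_1,d_2]$ with $\tau(1-2H)>1/2$. Theorem 2.4 with $H'=d_1$ gives two laws whose total variation distance tends to zero. ∎

## 6. Auxiliary results

**Lemma 6.1.** *(a) For $i=0,1,2$,*

$$\sum_{u,v}|\partial_H^i\rho(u-v)|\le CV\log^i(2T),\qquad\sum_{u,v}|\partial_H^iF_{u-v}(\lambda)|\le CT^{2H}w(\lambda)\log^i(10T/|\lambda|).$$

*(b) For $T\ge6$, the function $d\mapsto F_d(\lambda)$ extends holomorphically to $|d|\le2T/3$, where it is bounded by $CT^{2H-2}w(\lambda)$.*

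*(c) Let $f=\sum_{u,v}F_{u-v}G_{uv}(z)$, where the $G_{uv}$ are holomorphic and bounded by one on $e^{-2\ell}\le|z|\le e^{2\ell}$. For $k\ge1$,*

$$[f]_k=\kappa T^{2H}\int_0^\ell e^{-kt}t^\beta\mathcal G(t)\,dt+O(T^{2H}e^{-\ell k}),\qquad\mathcal G(t)=s_T(t)^2\sum_{u,v}e^{-(u-v)t/T}G_{uv}(e^t).$$

*For fixed $G_{uv}$ this formula may be differentiated in $H$, which multiplies the error bound by $\log(2T)$. For $f=g^1$ we have $\mathcal G(t)=Z(it)Z(-it)$.*

*(d) We have $|\gamma(k)|\le CV(1+|k|)^{-1-\beta}$, and for $k\ge1$*

$$\gamma(k)=\kappa\Gamma(1+\beta)Z(0)^2T^{2H}k^{-1-\beta}(1+O(k^{-2}))+O(Ve^{-\ell k}).$$

*Proof.* For $x\ge1$, we have $\rho(x)=H(2H-1)\int_{-1}^1(1-|y|)(x+y)^{2H-2}dy$. This gives the first bound in (a). Writing the power as a Laplace integral gives, for $k\ge1$ and $|d|\le T-1$,

$$\rho(kT+d)=\kappa T^{2H}\int_0^\infty e^{-kt-dt/T}s_T(t)^2t^\beta dt .\tag{16}$$

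Summing over $k$ yields

$$F_d=\kappa T^{2H}\int_0^\infty s_T(t)^2t^\beta e^{-t}\Big[\frac{e^{-dt/T}z}{1-ze^{-t}}+\frac{e^{dt/T}\bar z}{1-\bar ze^{-t}}\Big]dt .$$

Now $|1-ze^{-t}|\ge c\min(1,t+|\lambda|)$, and

$$e^{-t}s_T(t)^2\sum_{u,v}e^{\pm(u-v)t/T}=\frac{(1-e^{-t})^2}{t^2},\qquad\int_0^1\frac{t^\beta|\log t|^i}{t+|\lambda|}dt\le Cw(\lambda)\log^i\frac{10}{|\lambda|}.\tag{17}$$

This proves (a). For (b), use $s_T(t)^2e^{-t}|e^{\pm dt/T}|\le T^{-2}e^{-t/6}$ in the same integral.

For (c), the Laurent coefficients of $G_{uv}$ satisfy $|G_{uv,j}|\le e^{-2\ell|j|}$, and

$$[f]_k=\sum_{u,v}\sum_{j\ne k}G_{uv,j}\,\rho((k-j)T+u-v).$$

By (16) and (17), the terms $j>k$ contribute $O(T^{2H}e^{-2\ell k})$. For $j<k$, insert (16). The part $t>\ell$ contributes at most $CT^{2H}\sum_je^{-2\ell|j|-\ell(k-j)}\le CT^{2H}e^{-\ell k}$. In the part $t\le\ell$, extending the sum to all $j$ costs $O(T^{2H}e^{-2\ell k})$ and produces $\mathcal G$. Differentiation in $H$ inserts a factor $O(1+|\log(T/t)|)$ in each integral, so the same estimates apply.

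For (d), use (c) with $Z(it)Z(-it)=Z(0)^2+O(t^2)$, together with $|[g^0]_k|\le CVr^{|k|}$. The bound on $\gamma(0)$ follows from (a). ∎

**Lemma 6.2.** *For $D\ge2$, the product (4) satisfies $c\le D^{1+2\beta_+}B_\beta(\beta)\le C$. Moreover, there are real polynomials $P_1,P_2$ of degree at most $D$, with coefficients bounded by $e^{CD}$, such that*

$$E(y)=y^\beta\log y+y^\beta P_1(y^2)+P_2(y^2)$$

*satisfies*

$$\int_0^1E(y)^2y^{-2\beta_-}dy+\sup_{1/2\le y\le1}E(y)^2\le CD^{-2-4\beta_+}.$$

*Proof.* Let $\sigma=\beta_--1/2$. The factors of $B_\beta(\beta)$ equal $1-(1+2\beta_+)/(\mu+\beta-2\sigma)$ and are bounded away from zero. Since $\sum_\mu1/\mu=\log D+O(1)$, the first claim follows. Define

$$E(y)=-\frac{\beta B_\beta(\beta)}{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{y^s\,ds}{s(s-\beta)^2B_\beta(s)} .$$

On the line of integration, $|B_\beta|=1$ and $|s|,|s-\beta|\ge1/2$. The triangle inequality and Plancherel's theorem give the two bounds.

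For $y\le1$, close the contour to the right. The double pole at $\beta$ gives $y^\beta\log y$ plus $y^\beta$ times a constant of size $O(\log D)$. The other poles are simple and lie at $0$ and at the points $\mu$. All poles are at least $|\beta|$ apart, so the product of the distances from one $\mu$ to the others is at least $(cD)^{2D-1}$. The factors $\mu+s-2\sigma$ are $O(D)$ at the poles. Hence every coefficient is at most $e^{CD}$. ∎

**Lemma 6.3.** *Let $P,P'$ be the laws of $n$ consecutive values of centered stationary Gaussian sequences with spectral densities $g$ and $g+\Delta$. If $g\ge cVw$, then*

$$\mathrm{TV}(P,P')^2\le Cn\int_{-\pi}^\pi\Big(\frac\Delta{Vw}\Big)^2\big(1+(n|\lambda|)^{\beta_-}\big)d\lambda .$$

*Proof.* By scaling, take $V=1$. The formula for the Gaussian relative entropy and Pinsker's inequality give $\mathrm{TV}\le2\|\mathsf T(g)^{-1/2}\mathsf T(\Delta)\mathsf T(g)^{-1/2}\|_{HS}$. Since $\mathsf T(g)\ge c\mathsf T(w)$, we may replace $g$ by $w$ at the cost of a constant.

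Let $p_0,\dots,p_{n-1}$ be an orthonormal basis of the polynomials in $z$ of degree less than $n$, in $L^2(w\,d\lambda/2\pi)$. By Bessel's inequality, the squared norm is

$$\sum_{i,j}|\langle p_i\Delta/w,p_j\rangle|^2\le\frac1{2\pi}\int(\Delta/w)^2\,w\sum_i|p_i|^2d\lambda .$$

The sum $\sum_i|p_i(\lambda)|^2$ is the maximum of $|p(\lambda)|^2$ over such polynomials of unit norm. Each of them is reproduced by convolution with $\mathcal D_n=\sum_{k=0}^{n-1}z^k$. Cauchy–Schwarz therefore gives

$$\sum_i|p_i(\lambda)|^2\le\frac1{2\pi}\int_{-\pi}^\pi|\mathcal D_n(\lambda-x)|^2|x|^{-\beta_-}dx\le Cn\big(|\lambda|^{-\beta_-}+n^{\beta_-}\big).$$

The last step uses $0\le-\beta_-<1$ and $|\mathcal D_n(x)|\le\min(n,\pi/|x|)$ for $|x|\le\pi$. ∎

## References

Ben Hariz, S., Brouste, A., Cai, C., & Soltane, M. (2024). Fast and asymptotically-efficient estimation in an autoregressive process with fractional type noise. *Journal of Statistical Planning and Inference*, 232.

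Borwein, P., Erdélyi, T., & Zhang, J. (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Transactions of the American Mathematical Society*, 342, 523–542.

Cai, C., & Shang, Y. (2025). Parameter estimation for fractional autoregressive process with seasonal structure. arXiv:2503.23089.

Chan, K.-S., & Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. *Bernoulli*, 18, 1448–1464.

Frederiksen, P., Nielsen, F. S., & Nielsen, M. Ø. (2012). Local polynomial Whittle estimation of perturbed fractional processes. *Journal of Econometrics*, 167, 426–447.

Geweke, J., & Porter-Hudak, S. (1983). The estimation and application of long memory time series models. *Journal of Time Series Analysis*, 4, 221–238.

Giraitis, L., Robinson, P. M., & Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *Journal of Time Series Analysis*, 18, 49–60.

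Hassler, U. (2011). Estimation of fractional integration under temporal aggregation. *Journal of Econometrics*, 162, 240–247.

Iouditsky, A., Moulines, E., & Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli*, 7, 699–731.

Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.

Sun, Y., & Phillips, P. C. B. (2003). Nonlinear log-periodogram regression for perturbed fractional processes. *Journal of Econometrics*, 115, 355–389.

Vecchia, A. V., Obeysekera, J. T., Salas, J. D., & Boes, D. C. (1983). Aggregation and estimation for low-order periodic ARMA models. *Water Resources Research*, 19, 1297–1306.
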